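\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\rmax}{\mathbb{R}_{\mathrm{max}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\rk}{\mathrm{rk}}

\spnewtheorem{mytheorem}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{mylemma}[mytheorem]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{myproposition}[mytheorem]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{mydefinition}[mytheorem]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{myproblem}[mytheorem]{Problem}{\bfseries}{\rmfamily}

\title{No Algorithm Learns All Weighted Finite Automata over the Max-Plus Semiring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No Algorithm Learns All Max-Plus Automata}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
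The L*-style algorithms for weighted automata over the max-plus semiring $\rmax$ diverge on some targets. Okudono, Waga, Sekiyama and Hasuo suggested that the semiring itself is responsible. We prove that they were right: \emph{no algorithm} learns all automata over $\rmax$ from membership and equivalence queries. This holds even for integer-valued, linearly ambiguous targets with two letters and a fixed number of states. The cause is that an integer-valued language can force an irrational number into the rational span of the weights of every automaton recognizing it. The numbers that can be forced are exactly the computable reals. We also show that no algorithm learns all rational-weighted targets with a number of equivalence queries bounded in terms of the number of states, although a non-computable strategy needs only polynomially many. Finally, one algorithm terminates on all finitely ambiguous targets and on almost all others.
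\end{abstract}

\section{Introduction}

\paragraph{Background}
Angluin's L* algorithm~\cite{Angluin} reconstructs a finite automaton by querying a black box. Its method carries over to \emph{weighted finite automata} (WFAs) over fields~\cite{BV,BM} and over principal ideal domains~\cite{HKRS}. In these settings learning always terminates, and the weights of the result are obtained from the observed values by linear algebra.

WFAs over the \emph{max-plus semiring} $\rmax=(\R\cup\{-\infty\},\max,+)$ assign to a word the largest total weight of a run. They are a standard model of rewards and of timing in discrete event systems, and it is natural to want a similar guarantee for them.

\paragraph{Active WFA Learning over the Max-Plus Semiring}
The task is the following.

\begin{myproblem}[max-plus WFA learning]\label{prob}
A \emph{target} $f\colon\Sigma^*\to\rmax$ is recognized by an unknown WFA. A learner may issue two kinds of queries.
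\begin{itemize}
\item A \emph{membership query} is a word $w$, and its answer is $f(w)$.
\item An \emph{equivalence query} is a WFA over $\rmax$, called a \emph{hypothesis}. If it recognizes $f$, learning terminates. Otherwise the answer is a \emph{counterexample}, a word on which the hypothesis and $f$ differ.
\end{itemize}
\end{myproblem}

Okudono, Waga, Sekiyama and Hasuo~\cite{OWSH} gave an L*-style algorithm for this problem. They proved that it terminates when every entry of the target WFA is a finite rational number, and they exhibited a three-state target on which it diverges. They expressed the belief that divergence is inherent in the semiring and does not come from their design.

Their example does not settle this. It has integer weights, so a learner that tries all integer-weighted WFAs in turn finds it. It shows only that the states of a correct WFA cannot always be found among the rows of the Hankel matrix. One could still hope for a more flexible search that always terminates.

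\paragraph{Unavoidable Weights}
We show that no such search exists, because a learner may be unable to produce the right \emph{weights}. For every irrational computable real $\xi$ we construct an integer-valued max-plus language such that, in every WFA recognizing it, $\xi$ is a rational linear combination of the weights. For instance, a learner that sees nothing but integers may have to come up with $\pi$. Every algorithm misses some computable real, and so every algorithm fails on some target.

Here is the idea. A word encodes an integer vector $s=(s_1,s_2,s_3)$, and one run on it has weight $\xi s_1$. This run is optimal only when $s=0$, so $\xi$ never shows in a value. When $s\ne0$, the word must contain a Diophantine certificate that an integer-weighted run does better, and a false certificate is detected by other integer-weighted runs of large weight. The encoding is designed so that a WFA has no way to single out the case $s=0$ except through a linear form in $s$. The only form that works is $\xi s_1$.

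\paragraph{The Number of Equivalence Queries}
Equivalence queries are the expensive ones, and~\cite{OWSH} raises the question of how many are used. Our construction bears on this question even for rational weights, where termination can be had by enumeration. Any algorithm that learns all rational-weighted WFAs needs unboundedly many equivalence queries on targets of one fixed size. The obstacle is purely computational: a non-computable strategy needs only polynomially many, even for real weights.

\paragraph{Contributions}
Our results are as follows.
\begin{itemize}
\item The reals that an integer-valued max-plus language can force are exactly the computable ones (Thm.~\ref{thm:weights}, \S\ref{sec:weights}).
\item No algorithm solves Problem~\ref{prob}, even for integer-valued, linearly ambiguous targets with two letters and a fixed number of states (Thm.~\ref{thm:main}, \S\ref{sec:nonterm}).
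\item For rational weights, no algorithm bounds its equivalence queries in terms of the number $d$ of states (Thm.~\ref{thm:eq}, \S\ref{sec:nonterm}). A non-computable strategy uses $O(d^3|\Sigma|)$ of them (Thm.~\ref{thm:strategy}, \S\ref{sec:term}).
\item One algorithm terminates on all finitely ambiguous targets and, for every pattern of $-\infty$ entries, on almost all real weights (Thm.~\ref{thm:positive}, \S\ref{sec:term}). Thus the ambiguity in Thm.~\ref{thm:main} cannot be made finite.
\end{itemize}

\paragraph{Notations}
Arithmetic on numbers, vectors and polynomials is the ordinary one. Only products of the vectors and matrices of a WFA are taken in $\rmax$. We write $\|v\|=\max_i|v_i|$. Congruences between vectors are componentwise.

\paragraph{Related Work}
The closest negative results are the divergent examples in~\cite{HKRS,OWSH} and the study by Daviaud and Johnson~\cite{DJ}, who characterize the functions that hypotheses built from Hankel rows can reach. All of these restrict the form of hypotheses, which we do not. The SMT-based learner of Ferreira, Batz and Silva~\cite{FBS} has no such restriction, and is proved to terminate over finite semirings. By Thm.~\ref{thm:main}, no version of it always terminates over $\rmax$. (Their tropical semiring has weights in $\N$, and the theorem does not concern that case.)

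Whether weights can be chosen in a subsemiring containing the values is the classical \emph{Fatou} question. The answer is positive for field extensions and negative for $\Q_{\ge0}\subseteq\R_{\ge0}$; see~\cite{BR}. For the nonpositive part of a max-plus semiring it is positive~\cite{KrobFatou,LM}. Thm.~\ref{thm:weights} gives a negative answer for $\Q_{\max}\subseteq\rmax$, a case for which we know of no earlier answer.

Encoding Diophantine equations in tropical automata is Krob's idea~\cite{Krob}. Daviaud, Guillon and Merlet~\cite{DGM} used universality to obtain undecidability with a bounded number of states. We need two further properties of such an encoding: errors must be penalized in proportion to the encoded numbers, and the encoding must reveal little to \emph{other} automata. Diagonalizing against learners goes back to Gold~\cite{Gold}. The proof of Thm.~\ref{thm:strategy} is in the spirit of the topological bounds on mind changes in~\cite{LS}.

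\section{Preliminaries}

\subsection{Weighted Automata}

\begin{mydefinition}[WFA]
A WFA with $d$ states is a tuple $A=(\Sigma,\alpha,\beta,(A_\sigma)_{\sigma\in\Sigma})$, where $\alpha,\beta\in\rmax^d$ and $A_\sigma\in\rmax^{d\times d}$. It \emph{recognizes} the language $f_A(w_1\cdots w_n)=\alpha A_{w_1}\cdots A_{w_n}\beta$. Its \emph{weights} are its entries other than $-\infty$, and $E(A)\subseteq\R$ denotes their $\Q$-linear span.
\end{mydefinition}

Let $I_d$ be the set of the $d^2|\Sigma|+2d$ positions of entries. A sequence of $|w|+1$ states along a word $w$ has a \emph{Parikh vector} in $\N^{I_d}$, which counts how often each position is used. Let $\Pi_d(w)$ be the finite set of these vectors. The sequence is a \emph{run} if it uses no entry $-\infty$, and its weight is the sum of the entries used. Thus $f_A(w)$ is the largest weight of a run on $w$. Runs attaining it are \emph{optimal}.

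A WFA is \emph{unambiguous}, \emph{finitely ambiguous} or \emph{linearly ambiguous} if the number of runs on $w$ is at most $1$, $O(1)$ or $O(|w|+1)$, respectively. The maximum of finitely many WFAs, and the restriction of a WFA to a regular language, can be formed without new weights.

\begin{mydefinition}[presentation]
A \emph{$d$-presentation} of $f\colon\Sigma^*\to\rmax$ is a subspace $L\subseteq\R^{I_d}$ with a linear map $\lambda\colon L\to\R$ such that
\[
f(w)=\max\{\lambda(\pi)\mid\pi\in\Pi_d(w)\cap L\}\qquad(\max\emptyset=-\infty).
\]
\end{mydefinition}

\begin{mylemma}\label{lem:pres}
Let $A$ have $d$ states, let $L$ be the span of the Parikh vectors of its optimal runs, and let $\lambda$ be the inner product with its vector of weights. Then $(L,\lambda)$ is a $d$-presentation of $f_A$.
\end{mylemma}
\begin{proof}
A vector $\pi\in\Pi_d(w)\cap L$ vanishes at the $-\infty$ entries. So it comes from a run, and $\lambda(\pi)\le f_A(w)$. An optimal run gives equality.\qed
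\end{proof}

\subsection{Learning Algorithms}

A real is \emph{computable} if a program outputs, on input $n$, a rational within $2^{-n}$ of it. We cover both standard ways of computing with reals.

\begin{mydefinition}[learning algorithm]\label{def:learner}
A \emph{learning algorithm} is either of the following.
\begin{itemize}
\item A \emph{Turing learner} is a Turing machine. It receives rational answers exactly, and it specifies each entry of a hypothesis by the symbol $-\infty$ or by a program for a computable real. We require these programs to be valid whenever the target has a WFA with rational weights. We assume nothing about its handling of irrational answers.
\item A \emph{real-RAM learner} is a machine in the sense of~\cite{BSS}, with finitely many arbitrary real constants, exact field operations and exact comparisons. We also allow rounding and taking real roots of polynomials.
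\end{itemize}
An \emph{execution} on $f$ is the sequence of queries and answers arising from some choice of counterexamples. The algorithm \emph{learns} $f$ if every execution on $f$ contains a hypothesis that recognizes $f$.
\end{mydefinition}

There is no bound on time, on the number of queries, or on the size of hypotheses.

\section{Unavoidable Weights of Integer-Valued Languages}\label{sec:weights}

\begin{mytheorem}[unavoidable weights]\label{thm:weights}
There is a constant $d_0$ such that the following hold.
\begin{enumerate}
\item For every irrational computable real $\xi$ there is a language $f\colon\{a,b\}^*\to\Z$, recognized by a linearly ambiguous WFA with $d_0$ states, such that $\xi\in E(A)$ for every WFA $A$ recognizing $f$.
\item Every WFA whose values lie in $\Q\cup\{-\infty\}$ is equivalent to a WFA with the same states and computable weights.
\end{enumerate}
Hence a subfield of $\R$ supplies weights for all integer-valued max-plus languages if and only if it contains every computable real.
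\end{mytheorem}

The proof has five steps.
\begin{description}
\item[Step 1] We express ``$s=0$ or $s\in R$'', for a recursively enumerable set $R$, by equations whose monomials reveal only linear information about $s$.
\item[Step 2] We encode integer tuples as words so that non-solutions incur a large penalty, and we define the target language.
\item[Step 3] We show that pumping an optimal run of any WFA on such words gives one of finitely many polynomials.
\item[Step 4] We pump from $s=0$ to $s\in R$ and obtain a linear form in $s$ with coefficients in $E(A)$.
\item[Step 5] We choose $R$ so that this form must be $\xi s_1$, and we prove the converse.
\end{description}

\subsection{Step 1: A system of equations}

Let $R_0,R_1,\dots$ be a standard numbering of the recursively enumerable subsets of $\Z^3$. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, every recursively enumerable set of integer tuples is a projection of the set of integer zeros of an integer polynomial. So there is one integer polynomial $P$ such that $\rho\in R_e$ if and only if $P(e,\rho,y)=0$ for some integer tuple $y$. Put
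\[
P_e(\rho,z)=\prod_{i=1}^4P(e,\rho,y^i),\qquad z=(y^1,\dots,y^4).
\]
This polynomial has two properties.
\begin{description}
\item[(P1)] If $P_e(\rho,z)=0$ for integer tuples $\rho,z$, then $\rho\in R_e$.
\item[(P2)] Any $\rho^1,\dots,\rho^4\in R_e$ have a common integer tuple $z$ with $P_e(\rho^i,z)=0$ for all $i$.
\end{description}
Fix $D\ge2$, independent of $e$, that bounds the degree of $P_e$.

Take further variables $s=(s_1,s_2,s_3)$ and $t=(t_0,\dots,t_3)$, and write $v=(s,t,\rho,z)=(v_1,\dots,v_k)$. Let $V_e\subseteq\Z^k$ be the set of solutions of
\begin{equation}\label{eq:system}
t_0=P_e(\rho,z),\qquad t_j=s_j-\rho_j\ \ (1\le j\le3),\qquad s_it_j=0\ \ (\text{all }i,j).
\end{equation}
If a solution has $s\ne0$, then $t=0$, and so $s=\rho\in R_e$ by (P1). We use the solutions
\begin{align*}
v^0(\rho,z)&=\bigl(0,\,(P_e(\rho,z),-\rho),\,\rho,\,z\bigr)&&\text{for arbitrary }\rho,z,\\
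v^1(\rho,z)&=(\rho,\,0,\,\rho,\,z)&&\text{when }P_e(\rho,z)=0.
\end{align*}

Let $M$ consist of the monomials $s_i$, $t_j$, $s_it_j$, and all monomials in $(\rho,z)$ of degree at most $D$, including $1$. It is closed under divisors and contains every monomial of~\eqref{eq:system}. For a new variable $B$, let $\mathcal M$ be the real span of the monomials $B^j\mu$ with $j\ge0$ and $\mu\in M$.

\begin{mylemma}[separation]\label{lem:sep}
Let $W\in\mathcal M$ have coefficients in a $\Q$-subspace $E$ of $\R$. There are linear forms $\lambda_j$ with coefficients in $E$, almost all zero, and a polynomial $Q$ such that
\[
W(v,B)=\sum_jB^j\lambda_j(s)+Q(\rho,z,B)\qquad\text{for all }v\in V_e\text{ and all }B.
\]
\end{mylemma}
\begin{proof}
Delete the terms containing some $s_it_j$. In the other terms, substitute for $t$ using~\eqref{eq:system}.\qed
\end{proof}

\subsection{Step 2: A robust encoding of solutions}

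A \emph{group} is a word $a^{x_1}b\,a^{x_2}b\cdots a^{x_y}b\,b$ with $y\ge1$ and all $x_l\ge1$. It has \emph{block lengths} $x_1,\dots,x_y$, \emph{count} $y$, and \emph{total} $\tot=\sum_lx_l$. The uniform group $G(x,y)=(a^xb)^yb$ has total $xy$, so it performs a multiplication.

Call a sequence $\nu$ over $\{*,0,1,\dots,k\}$ \emph{admissible} if $1\le|\nu|\le D$ and the product of the $v_i$ over its entries $i\in\{1,\dots,k\}$ lies in $M$. Nonempty prefixes of admissible sequences are admissible. A word is \emph{well-formed} if it is the concatenation, in a fixed order, of one group for each of the names
\[
C_2,\dots,C_{D+1},\qquad Y_0,\dots,Y_k,\qquad T_\nu\quad(\nu\text{ admissible},\ |\nu|\ge2).
\]
The well-formed words form a regular language that does not depend on $e$.

For a well-formed word $w$, let $X_i$ be the count of $Y_i$ $(0\le i\le k)$ and let $U=\tot(C_{D+1})$. The tuple \emph{encoded} by $w$ is
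\[
v(w)=(X_1-X_0,\dots,X_k-X_0).
\]
We use the abbreviations $Y_*=C_{D+1}$, $X_*=1$, $T_{(i)}=Y_i$ and $X^\nu=\prod_lX_{\nu_l}$. The groups are meant to obey the following prescriptions.
\begin{center}
\begin{tabular}{l@{\quad}|@{\quad}l@{\qquad}l}
group & every block length & count\\\hline
$C_2$ & $X_0$ & $X_0$\\
$C_j$ $(3\le j\le D+1)$ & $\tot(C_{j-1})$ & $X_0$\\
$Y_i$ $(0\le i\le k)$ & $U$ & (free)\\
$T_{\nu i}$ $(|\nu|\ge1)$ & $\tot(T_\nu)$ & $\tot(Y_i)$
\end{tabular}
\end{center}
If they are obeyed, then $U=X_0^{D+1}$ and $\tot(T_\nu)=U^{|\nu|}X^\nu$. The large unit $U$ is there to make small violations harmless.

Write each equation of~\eqref{eq:system} as $F(v)=0$. Substituting $v_i=X_i-X_0$ and padding with factors $X_*$ gives
\[
F(v)=\sum_{|\nu|=D}p_{F,\nu}X^\nu,
\]
where the $\nu$ are admissible and the integers $p_{F,\nu}$ are computable from $e$.

\begin{mydefinition}[defect]
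The \emph{defect} $\Delta(w)\in\N$ of a well-formed word is the largest of the following numbers:
\begin{itemize}
\item the absolute difference between any block length or count and its prescribed value;
\item $X_i-2X_0$, for $1\le i\le k$;
\item $\bigl|\sum_\nu p_{F,\nu}\tot(T_\nu)\bigr|$, for each equation $F=0$ of~\eqref{eq:system}.
\end{itemize}
\end{mydefinition}

For $v\in\Z^k$ and an integer $B>\|v\|$, let $w(v,B)$ be the word that obeys all prescriptions and has $X_0=B$ and $X_i=B+v_i$. It encodes $v$.

\begin{mylemma}[exact encodings]\label{lem:exact}
If $v\in V_e$, then $\Delta(w(v,B))=0$. Each group of $w(v,B)$ is $G(x,y)$, where $x$ and $y$ are integer polynomials in $(v,B)$ depending only on the name of the group. They satisfy $x,y,xy\in\mathcal M$ and $x,y\ge B-\|v\|$.
\end{mylemma}
\begin{proof}
We have $X_i\le2X_0$ and $\sum_\nu p_{F,\nu}\tot(T_\nu)=U^DF(v)$, which gives the first claim. Each of $x,y,xy$ is a nonempty product of factors $B$ and $B+v_i$, and the product of the $v_i$ involved is in $M$. Since $M$ is closed under divisors, the expansion lies in $\mathcal M$. Every factor is at least $B-\|v\|\ge1$.\qed
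\end{proof}

\begin{mylemma}[robustness]\label{lem:robust}
There is a positive integer $c_e$, computable from $e$, such that every well-formed $w$ with $v(w)\notin V_e$ satisfies $c_e\Delta(w)\ge1+\|v(w)\|$.
\end{mylemma}
\begin{proof}
Write $\Delta=\Delta(w)$, $v=v(w)$ and $B=X_0$. From $1\le X_i\le2B+\Delta$ we get $1+\|v\|\le2B+\Delta$. So it suffices to bound $B$ by a computable multiple of $\Delta$, and we may assume $\Delta\le B/4$. Below, $O(\cdot)$ hides constants depending only on $D$.

The total of $C_j$ is at least its count, hence at least $B-\Delta\ge2\Delta$. Therefore $\tot(C_2)\ge B^2/4$, and $\tot(C_j)\ge(\tot(C_{j-1})-\Delta)(B-\Delta)\ge\tot(C_{j-1})B/4$ for $j\ge3$. Thus
\begin{equation}\label{eq:U}
U\ge B^{D+1}/4^D\qquad\text{and}\qquad U\ge\Delta.
\end{equation}
We claim that, for admissible $\nu$ of length $r$,
\begin{equation}\label{eq:error}
\tot(T_\nu)=U^rX^\nu+O(\Delta U^{r-1}B^r).
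\end{equation}
For $r=1$ the error is at most $\Delta X_i\le3\Delta B$. Suppose~\eqref{eq:error} holds for $\nu$. The average block length of $T_{\nu i}$ is then $U^rX^\nu+O(\Delta U^{r-1}B^r)$, and its count is $UX_i+O(\Delta B)$. We multiply these and use $X_j\le3B$ and $\Delta\le U$. This gives~\eqref{eq:error} for $\nu i$.

Since $v\notin V_e$, some $F(v)$ is a nonzero integer. Put $p=\sum_\nu|p_{F,\nu}|$. By~\eqref{eq:error} and the definition of the defect,
\[
U^D\le U^D|F(v)|\le\Delta+O(p\,\Delta U^{D-1}B^D).
\]
Hence $U=O((1+p)\Delta B^D)$, and~\eqref{eq:U} gives $B=O((1+p)\Delta)$.\qed
\end{proof}

\begin{mydefinition}[the targets $f_e$]
Let $\varphi(s)=\max(s_2,s_3)-1$. For a well-formed word $w$, let $s$ be the first three coordinates of $v(w)$, and put
\[
g_e(w)=\varphi(s)+2c_e\Delta(w),\qquad
f_e(w)=\begin{cases}\max(0,g_e(w))&\text{if }s=0,\\ g_e(w)&\text{if }s\ne0.\end{cases}
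\]
On all other words put $f_e(w)=0$. For $x\in\R$ let
\[
R(x)=\{s\in\Z^3\mid xs_1<\varphi(s)\}.
\]
\end{mydefinition}
Note that $f_e(w)$ is an integer computable from $e$ and $w$, and that $0\notin R(x)$.

\begin{mylemma}[recognizing $f_e$]\label{lem:rec}
There are a constant $d_0$ and linearly ambiguous WFAs $A_{e,x}$ $(e\in\N,\ x\in\R)$, with $d_0$ states and weights in $\Z\cup\{x,-x\}$, such that the following hold whenever $x\in[0,1]$ and $R_e\subseteq R(x)$.
\begin{enumerate}
\item $A_{e,x}$ recognizes $f_e$.
\item On any given finite set of words, $A_{e,x'}$ agrees with $f_e$ for all $x'$ close enough to $x$.
\end{enumerate}
\end{mylemma}
\begin{proof}
We build $A_{e,x}$ to compute $\max(xs_1,g_e(w))$ on well-formed words and $0$ elsewhere. A deterministic WFA that keeps track of the current group can compute any affine combination of counts and totals. This covers $xs_1=x(X_1-X_0)$. The function $g_e$ is the maximum of finitely many terms. Each term is an integer affine combination of counts and totals, possibly plus an integer multiple of one block length of a specified group, maximized over the blocks of that group. A WFA computes it by guessing the block, with at most $|w|$ runs. The union of these automata has an underlying graph that does not depend on $e$ or $x$.

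If $s=0$, the value computed is $f_e(w)$ whatever $x$ is. Both claims therefore follow once we show the strict inequality $xs_1<g_e(w)$ for $s\ne0$. If $v=v(w)\in V_e$, then $s\in R_e\subseteq R(x)$, so $xs_1<\varphi(s)\le g_e(w)$. Otherwise Lem.~\ref{lem:robust} gives
\[
g_e(w)\ge-\|v\|-1+2(1+\|v\|)>\|v\|\ge xs_1.
\]
This proves the lemma.\qed
\end{proof}

\subsection{Step 3: Pumping optimal runs}

For a given $d$ put $N=d!$ and $K=d^2+dN$. The first lemma is a standard cycle decomposition.

\begin{mylemma}\label{lem:walk}
In a weighted directed graph with $d$ vertices, suppose there is a walk of length $n>K$ from $p$ to $q$. Then some such walk of maximum weight has the following form. It consists of a walk $\pi$ from $p$ to $q$ with $|\pi|\le K$, into which $(n-|\pi|)/N$ copies of one closed walk $\gamma$ of length $N$ are inserted.
\end{mylemma}
\begin{proof}
Cut a maximum-weight walk at the first visit to each vertex, and delete simple cycles from each piece until none is left. What remains has length at most $d^2$ and still visits every vertex of the original walk. For each $l\le d$, pack the deleted cycles of length $l$ into bundles of $N/l$ cycles, and put back the fewer than $N/l$ that are left over. This gives $\pi$, with $|\pi|\le K$.

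Since $n>K$, there is at least one bundle. Take a bundled cycle of largest mean weight, and repeat it to form a closed walk $\gamma$ of length $N$. Replacing every bundle by $\gamma$ does not decrease the weight.\qed
\end{proof}

For $\mathbf x=(x_1,y_1,\dots,x_r,y_r)$ write $G(\mathbf x)=G(x_1,y_1)\cdots G(x_r,y_r)$. Call $\mathbf x$ \emph{large} if all its entries exceed $K$.

\begin{mylemma}[pumping]\label{lem:pump}
Let $A$ be a WFA with $d$ states, and fix $r$. There is a finite set $\mathcal W$ of polynomials, each a combination of $1,x_j,y_j,x_jy_j$ $(1\le j\le r)$ with coefficients in $E(A)$, with the following property. For every large $\mathbf x$ with $f_A(G(\mathbf x))\ne-\infty$, some $W\in\mathcal W$ satisfies
\begin{enumerate}
\item $W(\mathbf x)=f_A(G(\mathbf x))$, and
\item $W(\mathbf x')\le f_A(G(\mathbf x'))$ for all large $\mathbf x'\equiv\mathbf x\pmod N$.
\end{enumerate}
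\end{mylemma}
\begin{proof}
Take an optimal run on $G(\mathbf x)$. Its part on $(a^{x_j}b)^{y_j}$ gives a maximum-weight walk of length $y_j$ in the graph of the matrix $A_a^{x_j}A_b$. Replace that walk by one of the form in Lem.~\ref{lem:walk}, given by $\pi_j$ and $\gamma_j$. Each of the at most $K+N$ edges of $\pi_j$ and $\gamma_j$ is realized by a maximum-weight walk of length $x_j$ in the graph of $A_a$, followed by a $b$-transition. Choose these inner walks in the form of Lem.~\ref{lem:walk} too.

The resulting run is still optimal. Apart from the numbers of repetitions, it is described by a bounded number of states, so only finitely many descriptions occur as $\mathbf x$ varies. By changing the numbers of repetitions, a description yields a run on $G(\mathbf x')$ for every large $\mathbf x'\equiv\mathbf x\pmod N$. In that run the weight of each edge of $\pi_j$ or $\gamma_j$ is an affine function of $x'_j$ with coefficients in $E(A)$, and $\gamma_j$ is traversed $(y'_j-|\pi_j|)/N$ times. So the weight of the run is a polynomial of the stated form, and it depends only on the description.\qed
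\end{proof}

\subsection{Step 4: Extracting a linear form}

Call four points of $\R^3$ \emph{surrounding} if the only linear form that is nonpositive on all of them is zero.

\begin{mylemma}\label{lem:form}
Suppose $0\notin R_e$, and let $A$ be a WFA with $d$ states that recognizes $f_e$. There is a finite set $\Lambda$ of linear forms with coefficients in $E(A)$ such that, for all surrounding $\rho^1,\dots,\rho^4\in R_e\cap N\Z^3$, some $\lambda\in\Lambda$ satisfies
\[
\lambda(\rho^i)\le\varphi(\rho^i)\qquad(i=1,\dots,4).
\]
\end{mylemma}
\begin{proof}
Apply Lem.~\ref{lem:pump}, with $r$ the number of groups in a well-formed word. Into each $W\in\mathcal W$ substitute the polynomials of Lem.~\ref{lem:exact}. The result lies in $\mathcal M$ and has coefficients in $E(A)$. Lem.~\ref{lem:sep} decomposes it into linear forms $\lambda^W_j$ and a polynomial $Q^W$. Let $\Lambda=\{\lambda_0^W\mid W\in\mathcal W\}$.

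Let $\rho^1,\dots,\rho^4$ be given, and take $z$ from (P2). Choose integer tuples $\bar\rho,\bar z$ and an integer $\bar B$ such that
\[
\bar\rho\equiv0,\quad\bar z\equiv z,\quad\bar B\equiv0\pmod N,\qquad\bar B>K+\|v^0(\bar\rho,\bar z)\|,
\]
and such that no nonzero polynomial $Q^W$ vanishes at $(\bar\rho,\bar z,\bar B)$. To do so, view the product of the nonzero $Q^W$ as a polynomial in $B$. Its leading coefficient cannot vanish on a whole residue class, so pick $(\bar\rho,\bar z)$ where it is nonzero, and then take $\bar B$ large.

Put $\bar v=v^0(\bar\rho,\bar z)$. The word $w(\bar v,\bar B)$ has $s=0$ and defect $0$, so its value is $\max(0,-1)=0$. Its parameters are large by Lem.~\ref{lem:exact}. Let $W$ be the polynomial that Lem.~\ref{lem:pump} provides for it. Since $s=0$, we get $Q^W(\bar\rho,\bar z,\bar B)=0$. By our choice, $Q^W$ is the zero polynomial.

Next, $v^1(\rho^i,z)\equiv\bar v\pmod N$. Indeed $\rho^i\equiv\bar\rho\equiv0$ and $z\equiv\bar z$, and hence also $P_e(\bar\rho,\bar z)\equiv P_e(\rho^i,z)=0$. So for every sufficiently large multiple $B$ of $N$, the parameters of the word $w(v^1(\rho^i,z),B)$ are large and congruent to those of $w(\bar v,\bar B)$. This word has defect $0$ and $s=\rho^i\ne0$, so its value is $\varphi(\rho^i)$. The second part of Lem.~\ref{lem:pump} gives
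\[
\sum_jB^j\lambda^W_j(\rho^i)\le\varphi(\rho^i)\qquad(i=1,\dots,4).
\]
Suppose $\lambda_j^W\ne0$ for some $j\ge1$, and take the largest such $j$. Dividing by $B^j$ and letting $B\to\infty$ shows that $\lambda_j^W$ is nonpositive on all four points. This is impossible, because they are surrounding. Hence the left-hand side is $\lambda_0^W(\rho^i)$.\qed
\end{proof}

\subsection{Step 5: Wrapping up}

\begin{myproposition}\label{prop:force}
Let $\xi\in(0,1)$ be irrational and let $R_e=R(\xi)$. Then $\xi\in E(A)$ for every WFA $A$ recognizing $f_e$.
\end{myproposition}
\begin{proof}
Take $N$ and $\Lambda$ from Lem.~\ref{lem:form}, and let $0<\varepsilon<1$. The positive multiples of $\xi$ are dense modulo $1$, and so are the negative ones. Hence there are $n_1,n_2,m_1,m_2\in N\Z$ with
\[
n_1>1/\varepsilon,\qquad n_2<-1/\varepsilon,\qquad\eta_i:=m_i-\xi n_i\in(1,1+\varepsilon).
\]
Choose also $h\in N\Z$ with $h>\max(2N,1/\varepsilon)$. The points
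\begin{align*}
\rho^1&=(n_1,m_1,m_1),&\rho^3&=(0,2N,-h),\\
\rho^2&=(n_2,m_2,m_2),&\rho^4&=(0,-h,2N)
\end{align*}
lie in $R(\xi)\cap N\Z^3$. For a form $\lambda(s)=u_1s_1+u_2s_2+u_3s_3$ put $\kappa=u_2+u_3$. Then
\begin{equation}\label{eq:lam}
\lambda(\rho^i)=(u_1+\kappa\xi)n_i+\kappa\eta_i\qquad(i=1,2).
\end{equation}

We first check that the points are surrounding. Let $\lambda$ be nonpositive on them. Since $\lambda(\rho^3)+\lambda(\rho^4)=(2N-h)\kappa$, we have $\kappa\ge0$. As $n_1>0>n_2$ and $\eta_i>0$, equation~\eqref{eq:lam} forces $\kappa=0$ and then $u_1=0$. Now $\lambda(\rho^3)=(2N+h)u_2=-\lambda(\rho^4)$, so $u_2=u_3=0$.

Since $\Lambda$ is finite, a single $\lambda\in\Lambda$ satisfies the inequalities of Lem.~\ref{lem:form} for a sequence of values $\varepsilon\to0$. For $i=1,2$ they read
\[
(u_1+\kappa\xi-\xi)\,n_i\le(1-\kappa)\eta_i-1.
\]
The right-hand side is bounded, while $n_1\to+\infty$ and $n_2\to-\infty$. Therefore $u_1+\kappa\xi=\xi$. It follows that $(1-\kappa)\eta_1\ge1$, and $\eta_1\to1$ gives $\kappa\le0$.

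For $i=3$ the inequality is $2Nu_2-hu_3\le2N-1$, and $h\to\infty$ gives $u_3\ge0$. In the same way $i=4$ gives $u_2\ge0$. So $\kappa=0$, and $\xi=u_1\in E(A)$.\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:weights}]
(1) Let $\xi'$ be the fractional part of $\xi$. As $\xi'$ is computable, $R(\xi')$ is recursively enumerable, say $R(\xi')=R_e$. Take $f=f_e$. By Lem.~\ref{lem:rec} it has a WFA of the required kind, and by Prop.~\ref{prop:force} every WFA $A$ for it has $\xi'\in E(A)$. Also $1\in E(A)$, since $f_e$ takes the value $1$ on exact encodings with $s=(0,2,0)\in R_e$. So $\xi\in E(A)$.

(2) Let $A$ be the WFA and let $(L,\lambda)$ be as in Lem.~\ref{lem:pres}. Choose a basis $\pi_1,\dots,\pi_r$ of $L$ among the Parikh vectors of optimal runs. The numbers $\lambda(\pi_i)$ are rational, so the presentation shows that $f_A$ is a computable function. Keep the $-\infty$ entries of $A$, and consider the vectors $\theta$ of new weights such that
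\[
\theta\cdot\pi_i=\lambda(\pi_i)\quad(1\le i\le r),\qquad\theta\cdot\pi\le f_A(w)
\]
for every word $w$ and every Parikh vector $\pi$ of a run on $w$. Each such $\theta$ gives a WFA recognizing $f_A$: the optimal runs of $A$ keep their weights, and no run exceeds them.

The set of these $\theta$ is nonempty, closed and convex, and its complement is a recursively enumerable union of rational open half-spaces. Le Roux and Ziegler~\cite[Thm.~5.2]{LZ} proved that every nonempty closed convex subset of $\R^n$ with effectively open complement contains a computable point.\qed
\end{proof}

\section{Non-Termination of Every Learning Algorithm}\label{sec:nonterm}

\begin{mytheorem}[non-termination]\label{thm:main}
For every learning algorithm there is a target $f\colon\{a,b\}^*\to\Z$, recognized by a linearly ambiguous WFA with $d_0$ states, such that no execution on $f$ contains a hypothesis recognizing $f$.
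\end{mytheorem}

In particular, the failure does not depend on how counterexamples are chosen. We first find a number that a given Turing learner never produces.

\begin{mylemma}\label{lem:miss}
For every Turing learner there is an irrational computable $\xi\in(0,1)$ with the following property. If $R_e\subseteq R(\xi)$, then every hypothesis $H$ in an execution on $f_e$ is given by valid programs and satisfies $\xi\notin E(H)$.
\end{mylemma}
\begin{proof}
Let $\mathcal X$ be the set of all weights of hypotheses in executions on WFAs over $\{a,b\}$ with $d_0$ states and rational weights. We can enumerate the finite prefixes of these executions. Indeed, the targets can be listed, and membership queries can be answered exactly. Whether a word is a counterexample is semidecidable, because the weights of hypotheses come with valid programs.

So we can list programs for reals $x_1,x_2,\dots$ that exhaust the $\Q$-span of $\mathcal X\cup\{1\}$. Compute nested closed rational intervals $J_1\supseteq J_2\supseteq\cdots$ inside $(0,1)$, where $J_n$ has positive length at most $2^{-n}$ and avoids $x_n$. Their common point $\xi$ is computable and lies outside this span.

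Now let $R_e\subseteq R(\xi)$. A finite prefix of an execution on $f_e$ depends on the values of $f_e$ at only finitely many words, namely the membership queries and the counterexamples. By Lem.~\ref{lem:rec}(2), it is also a prefix of an execution on $A_{e,x'}$ for some rational $x'$. Hence its hypotheses are valid and their weights lie in $\mathcal X$.\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:main}]
For a Turing learner, take $\xi$ from Lem.~\ref{lem:miss}, choose $e$ with $R_e=R(\xi)$, and let $f=f_e$. By Lem.~\ref{lem:rec} this target has a WFA of the required kind. By Prop.~\ref{prop:force} no hypothesis recognizes it.

On an integer-valued target, a real-RAM learner produces only numbers algebraic over the field $\mathbb F$ generated by its constants. This field has finite transcendence degree. By the Lindemann--Weierstrass theorem, the computable reals $\exp(\sqrt p)$, for $p$ prime, are algebraically independent. So one of them is transcendental over $\mathbb F$. Apply Thm.~\ref{thm:weights}(1) to it.\qed
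\end{proof}

The same proof applies to learners that toss coins, since the outcomes of the tosses can be enumerated along with the counterexamples.

If the target is known to have rational weights, enumeration terminates. The obstruction then reappears as a lower bound. It holds on the very class for which termination is proved in~\cite{OWSH}.

\begin{mytheorem}[unboundedly many equivalence queries]\label{thm:eq}
Suppose a Turing learner learns every WFA over $\{a,b\}$ with $d_0$ states and rational weights. Then for every $n$ there is such a WFA, with no entry $-\infty$, on which some execution contains more than $n$ equivalence queries.
\end{mytheorem}
\begin{proof}
Take $\xi$ from Lem.~\ref{lem:miss}. For each $e$ we enumerate a set $S_e\subseteq R(\xi)$ as follows. Simulate the learner, answering membership queries by computing $f_e$. When it submits a hypothesis $H$, search over all words and all precisions for a word $w$ with $f_H(w)\ne f_e(w)$, and return the first one found. At each step of such a search, and at no other time, put the next element of $R(\xi)$ into $S_e$.

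By Kleene's recursion theorem there is an $e$ with $R_e=S_e$. Fix it. Since $R_e\subseteq R(\xi)$, Lem.~\ref{lem:miss} shows inductively that the simulation is a genuine execution on $f_e$, and that each of its hypotheses $H$ has $\xi\notin E(H)$.

Every search ends. Otherwise its hypothesis would recognize $f_e$ and we would have $R_e=R(\xi)$, contrary to Prop.~\ref{prop:force}. So every hypothesis in this execution is wrong.

Suppose there are only finitely many searches. Then $R_e$ is finite, so $R_e\subseteq R(x)$ for some rational $x\in(0,1)$ near $\xi$. By Lem.~\ref{lem:rec}(1), $f_e$ has a WFA with $d_0$ states and rational weights. The learner does not learn it, a contradiction.

Thus the execution contains infinitely many equivalence queries. Take a finite prefix with more than $n$ of them. By Lem.~\ref{lem:rec}(2), it is a prefix of an execution on $A_{e,x'}$ for some rational $x'$. The finitely many values involved are finite, so they do not change when every entry $-\infty$ is replaced by a sufficiently negative integer.\qed
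\end{proof}

\section{Conditional Termination of Max-Plus WFA Learning}\label{sec:term}

We now show that the results of \S\ref{sec:nonterm} depend on the learner being an algorithm, and that Thm.~\ref{thm:main} depends on the target having unbounded ambiguity.

\subsection{A non-computable strategy}

A \emph{strategy} is an arbitrary function that chooses the next query from the previous answers.

\begin{mytheorem}\label{thm:strategy}
For every alphabet $\Sigma$ there is a strategy that learns every WFA over $\rmax$. On a target with $d$ states, where $d$ is not known in advance, it issues finitely many membership queries and $O(d^3|\Sigma|)$ equivalence queries.
\end{mytheorem}

Let $\mathcal G_d$ be the class of languages that have a $d$-presentation $(L,\lambda)$. For $f\in\mathcal G_d$, let $\rk_d(f)\le|I_d|$ be the least possible value of $\dim L$.

\begin{mylemma}\label{lem:limit}
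Suppose that, for each $n$, a language $h_n\in\mathcal G_d$ agrees with $f$ on all words of length at most $n$. Then $f\in\mathcal G_d$, and for some $n$ either $h_n=f$ or $\rk_d(h_n)>\rk_d(f)$.
\end{mylemma}
\begin{proof}
Take presentations $(L_n,\lambda_n)$ of the $h_n$ of least dimension. Each $\Pi_d(w)$ is finite, so a diagonal argument gives a subsequence with the following property. For each $w$ with $f(w)\ne-\infty$, there is one $\pi_w\in\Pi_d(w)$ such that $\pi_w\in L_n$ and $\lambda_n(\pi_w)=f(w)$ for all large $n$ in the subsequence.

Let $L$ be the span of the $\pi_w$. Finitely many of them span it. So for large $n$ in the subsequence we have $L\subseteq L_n$, and $\lambda=\lambda_n|_L$ does not depend on $n$. Then $\lambda(\pi_w)=f(w)$. Moreover, for any word $w$, every $\pi\in\Pi_d(w)\cap L$ satisfies $\lambda(\pi)\le h_n(w)=f(w)$ for large $n$. Hence $(L,\lambda)$ presents $f$. Finally, for large $n$ in the subsequence, either $L_n=L$ and $h_n=f$, or $\rk_d(h_n)>\dim L\ge\rk_d(f)$.\qed
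\end{proof}

\begin{proof}[of Thm.~\ref{thm:strategy}]
By Lem.~\ref{lem:limit}, each $h\in\mathcal G_j$ has a length $\ell_j(h)$ such that every other member of $\mathcal G_j$ agreeing with $h$ up to that length has larger $\rk_j$.

In round $n=0,1,\dots$ the strategy queries all words of length at most $n$. Let $j\ge1$ be least such that some member of $\mathcal G_j$ agrees with the answers. The strategy submits a WFA for every recognizable $h\in\mathcal G_j$ that agrees with the answers, has $\ell_j(h)\le n$, and has not been submitted before.

Suppose $h\ne h'$ qualify for the same $j$, possibly in different rounds, and $\ell_j(h)\le\ell_j(h')$. Both agree with the target up to length $\ell_j(h)$, so $\rk_j(h')>\rk_j(h)$. Thus each $j$ accounts for at most $|I_j|+1$ equivalence queries. By Lem.~\ref{lem:pres} we always have $j\le d$, which gives the bound.

It remains to see that the target is eventually submitted. The value of $j$ never decreases, so it is eventually a constant $j^*$. By Lem.~\ref{lem:limit} the target $f$ lies in $\mathcal G_{j^*}$. It qualifies as soon as $j=j^*$ and $n\ge\ell_{j^*}(f)$.\qed
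\end{proof}

\subsection{Targets on which an algorithm terminates}

Let $E_f$ be the $\Q$-span of $1$ and the finite values of $f$. Consider the following real-RAM learner. It enumerates all templates for a WFA, in which each entry is $-\infty$ or a formal rational combination of $1$ and finitely many symbols $f(w)$. It evaluates each template by membership queries, skips it if an answer is $-\infty$, and otherwise submits the result. This learner learns $f$ exactly when $f$ has a WFA with weights in $E_f$. That includes all WFAs with rational weights.

\begin{mytheorem}\label{thm:positive}
This learner also learns
\begin{enumerate}
\item every finitely ambiguous WFA over $\rmax$, and
\item for every number of states and every pattern of $-\infty$ entries, the WFAs given by Lebesgue-almost all choices of real weights.
\end{enumerate}
\end{mytheorem}
\begin{proof}
(1) A finitely ambiguous max-plus WFA is equivalent to the maximum of finitely many unambiguous ones~\cite{KLMP}. Partition the words of finite value according to which of these automata accept them. On each part, a product construction gives one unambiguous automaton such that $f(w)=F(\pi(w))$. Here $\pi(w)$ is the Parikh vector of the unique run, and $F$ is the maximum of finitely many real linear forms $\ell_i$. Refine the partition by the set $J$ of positions that the run uses. The parts are regular and finite in number, so it suffices to treat one nonempty part.

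Let $X\subseteq\N^J$ be its set of Parikh vectors, and let $g_1,\dots,g_m$ be the Parikh vectors of the simple cycles within $J$. These cycles can be inserted into every run of the part, so $X+g_j\subseteq X$. Deleting cycles shows that $X$ lies in a polyhedron $\mathcal P=\mathrm{conv}(X')+\mathrm{cone}(g_1,\dots,g_m)$ with $X'$ finite. Discard forms $\ell_i$ for as long as this does not change $F$ on $X$. Fix a remaining form $\ell$. It is strictly larger than all the others at some $x_0\in X$. Put
\[
S=\{x\in X\mid\ell(x)=F(x)\},\quad L=\mathrm{span}(S),\quad Z=\{x\in\mathcal P\mid\ell(x)=F(x)\}.
\]

We claim that every recession direction $u$ of the polyhedron $Z$ lies in $L$. We have $u=\sum_jb_jg_j$ with $b_j\ge0$, and $\ell(u)\ge\ell_i(u)$ for all $i$. By Dirichlet's simultaneous approximation theorem, there are integers $n\to\infty$ and nonnegative integer combinations $y_n$ of the $g_j$ with $y_n-nu\to0$. The strict inequalities at $x_0$ give $x_0+y_n\in S$ for large $n$. So $y_n\in L$, and $u=\lim y_n/n\in L$.

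Let $\Gamma$ be an integer matrix with kernel $L$. By the claim, $\Gamma$ is bounded on $Z$. Hoffman's bound~\cite{Hoffman} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence there are $c,c'>0$ with
\[
\|\Gamma x\|\le c+c'\bigl(F(x)-\ell(x)\bigr)\qquad(x\in\mathcal P).
\]
Fix an integer $q>2c$. If $x\in X$ and $\Gamma x\equiv0\pmod q$, then $\Gamma x=0$ or $\|\Gamma x\|>2c$. In both cases
\begin{equation}\label{eq:gap}
\|\Gamma x\|\le2c'\bigl(F(x)-\ell(x)\bigr).
\end{equation}

On $S$ the form $\ell$ takes values in $E_f$. So some form $\ell^0$ with coefficients in $E_f$ agrees with $\ell$ on $L$, and $\ell=\ell^0+r\Gamma$ for a real row vector $r$. Choose a rational $r'$ with $\sum_i|r'_i-r_i|\le1/(2c')$, and put $\ell'=\ell^0+r'\Gamma$. This form has coefficients in $E_f$ and equals $F$ on $S$. By~\eqref{eq:gap}, it is at most $F$ at every $x\in X$ with $\Gamma x\equiv0\pmod q$.

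The words of the part with $\Gamma\pi(w)\equiv0\pmod q$ form a regular language, which contains all those with $\pi(w)\in S$. On this language, $w\mapsto\ell'(\pi(w))$ is computed by a WFA with weights in $E_f$. The maximum of these WFAs, over all $\ell$ and all parts, recognizes $f$.

(2) Fix the pattern. For each of the countably many subspaces $L$ spanned by integer vectors, let $\Theta_L$ be the Borel set of weight vectors whose optimal runs span $L$. By Fubini's theorem, for almost every $\theta\in\Theta_L$, the set $\Theta_L\cap(\theta+L^\perp)$ has positive measure in the affine space $\theta+L^\perp$. By Lem.~\ref{lem:pres}, all its members recognize the same language $f$. So do the points of its convex hull, because the optimal runs of $\theta$ keep their weights and the bounds on the other runs are linear inequalities.

The hull has nonempty interior in $\theta+L^\perp$. This affine space is defined by equations with integer coefficients and right-hand sides in $E_f$. Since $\Q\subseteq E_f$, the points with coordinates in $E_f$ are dense in it, and one of them lies in the hull.\qed
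\end{proof}

Every max-plus language over one letter has an unambiguous WFA (see~\cite[\S5]{LM}). So the two letters in Thm.~\ref{thm:main} are also necessary.

\section{Conclusions \& Future Work}

No algorithm learns all WFAs over $\rmax$, as Okudono et al.\ anticipated. The reason is that the weights a max-plus language requires can be arbitrary computable reals, even when all its values are integers. Queries carry enough information for polynomially many equivalence queries to suffice. An algorithm, however, cannot bound their number by any function of the number of states, even for rational weights. Termination can be guaranteed for finitely ambiguous targets and for almost all weights.

On the theoretical side, our constant $d_0$ comes from a universal Diophantine equation and is very large. We do not know the least number of states with which an irrational weight can be forced. We also do not know whether Thm.~\ref{thm:eq} holds for integer weights.

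On the practical side, the learner in Thm.~\ref{thm:positive} is an enumeration. It would be useful to have a table-based or constraint-based algorithm with the same guarantee for finitely ambiguous targets.

\end{document}
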